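# Exact rates and limit laws for rearranged estimators in mildly and severely ill-posed inverse regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Birke and Bissantz showed that, for ordinary smooth convolution operators and a restricted range of bandwidths, the smoothed increasing rearrangement of a deconvolution estimator has the same normal limit as the estimator itself. We find its exact pointwise rate and its limit laws for ordinary smooth and supersmooth operators, and for every bandwidth $h\to0$ at which the standard deviation $s$ of the unconstrained estimator tends to zero. We assume nonzero first and second derivatives at the point, a bias vanishing in $C^2$, errors with all moments, regularity of the kernels and the design, and a rearrangement bandwidth $o(h)$. Apart from the smoothing bias, the error then has exact order
$$\min\{s,h^{3/2}s^{-1/2}\}+\min\{s^2/\ell,(s\ell)^{1/2}\}+s^2,\qquad \ell=h^{1-\lambda},$$
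where $\lambda$ is the supersmoothness exponent ($\lambda=0$ for ordinary smooth operators). For supersmooth operators there is a range in which this error decreases as the noise grows, with a limit law given by the Hurwitz zeta function. For ordinary smooth operators we also show that the convex rearrangement attains the usual rate for twice differentiable functions at points of positive curvature.

*Key words:* deconvolution, increasing rearrangement, inverse regression, Kepler's equation, shape restrictions, undersmoothing

## 1 Introduction

Suppose that we observe
$$Y_k=(\Psi*\theta)(z_k)+\varepsilon_k,\qquad z_k=k/N,\quad N=na_n,\quad k=-n,\dots,n,\tag{1}$$
with i.i.d. centred errors of variance $\sigma^2\in(0,\infty)$ and $a_n\to0$. The function $\theta$ is unknown but increasing on $[0,1]$. Write $\Phi_g(\omega)=\int e^{i\omega z}g(z)dz$. The known function $\Psi$ satisfies
$$\Phi_\Psi(\omega)\,\omega^\beta\exp(c\omega^\lambda)\to C_\Psi\ne0,\qquad\omega\to\infty.\tag{2}$$
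The problem is *ordinary smooth* if $\lambda=c=0$ and $\beta>0$. It is *supersmooth* if $\lambda,c>0$ and $\beta\in\mathbb R$. The unconstrained estimator with kernel $\mathcal K$ and bandwidth $h$ is
$$\hat\theta(v)=\frac1N\sum_{|k|\le n}Y_kL(v-z_k),\qquad L(u)=\frac1{2\pi}\int e^{-i\omega u}M(\omega)d\omega,\qquad M(\omega)=\frac{\Phi_{\mathcal K}(h\omega)}{\Phi_\Psi(\omega)};$$
see Bissantz and Birke (2009). Its asymptotic standard deviation and the correlation length of its noise are
$$s=\sigma N^{-1/2}\|L\|_2,\qquad \ell=h^{1-\lambda}.$$

Following Dette, Neumeyer and Pilz (2006), Birke and Bissantz (2007) made $\hat\theta$ monotone by a smoothed rearrangement with a second bandwidth $h_d$. Their Theorem 2 states that the normal limit of $\hat\theta$ is preserved. It requires $\lambda=0$ and, among other conditions,
$$s\log n=o(h_d),\qquad h_d=o(h),\qquad h^2=O(s).\tag{3}$$
In this range $\hat\theta$ is already monotone near the point of interest, with probability tending to one. The theorem therefore does not explain the gain under undersmoothing seen in their simulations. Nor does it cover the Gaussian point-spread function of their astronomical application.

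Most later theory concerns direct observations. Chernozhukov, Fernández-Val and Galichon (2009) show that rearrangement cannot increase $L^p$ errors. Anevski and Fougères (2019) obtain nonlinear limits when $s\asymp h$; this is the closest result to ours, and our Theorem 1 is its counterpart for model (1). Luo and Wu (2023) construct confidence bands in a regime like (3), and Dette, Kroll and Volgushev (2026) treat flat targets. In deconvolution, van Es, Jongbloed and van Zuijlen (1998) and Anevski (2026) study isotonic projections, which are different estimators. We know of no limit theory for rearrangements in an ill-posed problem once $s/h$ does not tend to zero.

We keep only the middle condition of (3) and allow all $\lambda\ge0$. Under assumptions (A)–(C) of Section 3, at a point where $\theta'>0$ and $\theta''\ne0$, the error apart from the smoothing bias behaves as follows (Theorem 4).

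| Range | Exact order | Limit |
|---|---|---|
| $s\ll h$ | $s$ | standard normal |
| $s\asymp h$ | $s$ | centred, variance below one |
| $h\ll s\ll\ell$ (needs $\lambda>0$) | $h^{3/2}s^{-1/2}+s^2/\ell+s^2$ | zeta, Laplace and exponential terms |
| $h\ll s\asymp\ell$ (needs $0<\lambda<1$) | $s$ | functional of a Gaussian envelope |
| $s\gg\ell$ (needs $\lambda<1$) | $(s\ell)^{1/2}+s^2$ | normal plus a shift |

The third and fourth rows arise only for supersmooth operators. There the noise is close to a cosine wave, as van Es and Uh (2005) and van Es and Gugushvili (2008) found in density deconvolution. We analyse the rearrangement of such a wave by extending Bessel's solution of Kepler's equation (Watson, 1944, §17.21). The last row uses the chaos method for functionals of Gaussian processes (Breuer and Major, 1983; Nourdin and Peccati, 2012; Pham, 2013).

For $\lambda=0$ our limit theorems cover all $h_d\to0$. For $\lambda>0$ we do not treat $h\ll h_d=O(\ell)$. All results are pointwise and for fixed $\theta$.

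Section 2 introduces the rearrangements and two exact identities. Section 3 treats increasing estimators and Section 4 convex ones. Section 5 discusses two point-spread functions. The proofs are in the appendix.

## 2 Increasing and convex rearrangements

Let $U$ have a symmetric density $K_d\in C^2(\mathbb R)$ supported in $[-1,1]$, put $\kappa=EU^2$, and let $h_d\ge0$. For continuous $g$ on $[0,1]$ and $0<x<1$ define
$$F_g(t)=\int_0^1P\{g(v)+h_dU\le t\}dv,\qquad g^*(x)=\inf\{t:F_g(t)\ge x\}.$$
Then $g^*$ is the smoothed increasing rearrangement, and $h_d=0$ gives the classical one. Directly from the definition,
$$|g^*(x)-\tilde g^*(x)|\le\sup|g-\tilde g|,\qquad g^*(x)\le t\iff F_g(t)\ge x.\tag{4}$$

Our first identity gives the distribution function of a trend plus a modulated wave. Let $\psi(z)=z/2\pi-\lfloor z/2\pi\rfloor-1/2$, whose Fourier series is $-\sum_{k\ge1}\sin(kz)/(\pi k)$.

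**Lemma 1.** *Let $m$, $A>0$ and $\varphi$ be $C^2$ on $I=[v_1,v_2]$. Suppose that for each $z\in[-1,1]$ the function $m+zA$ has a positive derivative and takes the value $t$ on $I$. Define $v(\gamma)$ and $\chi(\gamma)$ by*
$$m(v(\gamma))+A(v(\gamma))\cos\gamma=t,\qquad\chi(\gamma)=\gamma+\varphi(v(\gamma)).$$
*If $\chi\notin2\pi\mathbb Z$ almost everywhere, then*
$$v_1+\mathrm{Leb}\{v\in I:m(v)+A(v)\cos\varphi(v)\le t\}=\frac1{2\pi}\int_{-\pi}^{\pi}v(\gamma)d\gamma+\int_{-\pi}^{\pi}\psi(\chi(\gamma))v'(\gamma)d\gamma.$$

The convex rearrangement of $g\in C^1[0,1]$ with anchor $x_0$ is $g_c(x,x_0)=g(x_0)+\int_{x_0}^x(g')^*(u)du$ (Birke and Dette, 2007). The second identity follows from the known duality between integrated quantile and distribution functions (see Ogryczak and Ruszczyński, 2002).

**Lemma 2.** *We have $g_c(x,x_0)=g(x)-\delta_g(x)+\delta_g(x_0)$, where*
$$\delta_g(x)=\min_t\Big\{\int_0^xE(g'(v)+h_dU-t)_+dv+\int_x^1E(t-g'(v)-h_dU)_+dv\Big\}.$$

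## 3 Increasing estimators

Let $m=E\hat\theta$ and $b_n=m-\theta$. We use three assumptions.

**(A)** $\Psi$ is real and integrable, $\Phi_\Psi$ has no zeros, and (2) holds. $\Phi_{\mathcal K}$ is real, even, bounded, zero outside $[-1,1]$, and continuous at $0$ with value $1$. If $\lambda>0$, then $u^{-\alpha}\Phi_{\mathcal K}(1-u)$ has a finite nonzero limit as $u\downarrow0$, for some $\alpha\ge0$.

**(B)** $\theta\in C^2[0,1]$ and $m\to\theta$ in $C^2[0,1]$. The sequences $h$, $h_d$, $s$, $a_n$ and $a_n\ell$ tend to zero.

**(C)** All moments of $\varepsilon_k$ are finite, and $n^{\delta_0}\le N\le n^{1-\delta_0}$ for some $\delta_0>0$. $\Phi_{\mathcal K}$ has bounded variation, and the variation of $1/\Phi_\Psi$ on $[0,\omega]$ is $O(1/|\Phi_\Psi(\omega)|)$ as $\omega\to\infty$.

**Remark 1.** Given the rest of (A) and (B), we have $m\to\theta$ in $C^2[0,1]$ if $\theta\in L^1$, $\int(1+\omega^2)|\Phi_\theta|<\infty$ and $s^2h^{-4}\sum_{|k|>n}(\Psi*\theta)^2(z_k)\to0$.

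Throughout this section $\theta$ is nondecreasing on $[0,1]$, and $x\in(0,1)$ is fixed with $q=\theta'(x)>0$. Put $B=\theta''(x)/(2q^2)$ and
$$T_n=\hat\theta^*(x),\qquad t_n=m^*(x).$$
The centring $t_n$ is the value of the estimator in the absence of noise. It satisfies
$$t_n=\theta(x)+b_n(x)+B\kappa h_d^2+o(h_d^2).\tag{5}$$

Let $f$ be the probability density proportional to $(1-y)^{2\beta}\Phi_{\mathcal K}(1-y)^2$ on $[0,1]$ if $\lambda=0$, and to $y^{2\alpha}e^{-2c\lambda y}$ on $[0,\infty)$ if $\lambda>0$. Let $Z$ be a centred stationary Gaussian process with covariance
$$\rho(u)=\int\cos((1-y)u)f(y)dy\quad(\lambda=0),\qquad\rho(u)=\cos u\quad(\lambda>0).$$
With $U$ independent of $Z$, define for $a>0$ and $b\ge0$
$$W_{a,b}=\frac1a\int\big[1\{u\le0\}-P\{u+aZ(u)+bU\le0\mid Z\}\big]du,\qquad W_{0,b}=\int Z(bu)K_d(u)du.$$

**Theorem 1.** *Assume (A) and (B). If $s/(qh)\to a\in[0,\infty)$ and $h_d/(qh)\to b\in[0,\infty)$, then*
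$$(T_n-t_n)/s\xrightarrow{\mathcal D}W_{a,b}.$$
*The variable $W_{0,0}$ is standard normal. For $a>0$, $W_{a,0}$ is centred and*
$$\operatorname{Var}W_{a,0}=1-\frac2{a^2}\int_0^\infty E\big(aZ(0)-aZ(u)-u\big)_+du\in(0,1).\tag{6}$$

Under (3) we have $a=b=0$ and $h_d^2=o(s)$. With (5), this gives the conclusion of Theorem 2 of Birke and Bissantz (2007).

We next consider supersmooth operators and $s\gg h$. Let $R,\Xi,\vartheta,\vartheta_1,\vartheta_2$ be independent, where $R$ has the Rayleigh density $re^{-r^2/2}$, $\Xi$ is standard normal, and the angles are uniform on $[0,2\pi]$. Put $\nu=\sqrt{2\alpha+1}/(2c\lambda)$ and
$$H_b(z)=\sum_{k\ge1}k^{-3/2}\Phi_{K_d}(kb)\sin(kz-\pi/4).$$
Let $S$ be a circularly symmetric stationary complex Gaussian process, independent of $\vartheta$, with $ES(u)\overline{S(0)}=2\int e^{-iyu}f(y)dy$.

**Theorem 2.** *Assume (A)–(C), $\lambda>0$, $s/h\to\infty$ and $h_d/(qh)\to b\in[0,\infty)$.*

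*(i) Let $s/\ell\to0$ and $r=h^{3/2}s^{-1/2}+s^2/\ell+s^2$. Suppose that the three summands, divided by $r$, converge to $c_1,c_2,c_3$. Then*
$$\frac{T_n-t_n}r\xrightarrow{\mathcal D}c_1\Big(\frac{2q^3}{\pi R}\Big)^{1/2}\{H_b(\vartheta_1)-H_b(\vartheta_2)\}+c_2\frac{\nu R\,\Xi}{2q}+c_3\frac{BR^2}2.$$

*(ii) If $s/(q\ell)\to a\in(0,\infty)$, then*
$$\frac{T_n-t_n}s\xrightarrow{\mathcal D}\tilde W_a=\frac1a\int\big[1\{u\le0\}-P\{u+a|S(u)|\cos\vartheta\le0\mid S\}\big]du,$$
*and $0<\operatorname{Var}\tilde W_a<1$.*

**Remark 2.** Hurwitz's formula gives $H_0(2\pi u)=2\sqrt2\,\pi\,\zeta(-\frac12,u)$ for $0<u\le1$. The product $R\,\Xi$ has a Laplace law, and $R^2/2$ is exponential. For $\lambda>0$ and $a>0$ the limit in Theorem 1 is also explicit. Here $Z(u)=R\cos(u+\vartheta)$, so Lemma 1 and Bessel's integral give the Kapteyn series
$$W_{a,b}\overset{\mathcal D}=\frac2a\sum_{k\ge1}k^{-1}\Phi_{K_d}(kb)J_k(kaR)\sin k\vartheta.$$

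In the remaining regime the rearrangement averages over many correlation lengths. Put $w=s+h_d$ and $q_n=m'(x)$. Let $p$ be the density of $s\Xi+h_dU$, and let $\rho_n(u)=\|L\|_2^{-2}\int L(z)L(z+u)dz$. Define $V_n=\sum_{j\ge1}V_{n,j}$, where
$$V_{n,j}=\frac{q_n^2s^{2j}}{j!}\iint p^{(j-1)}(q_nu)\,p^{(j-1)}(q_nv)\,\rho_n(u-v)^j\,du\,dv.$$
By Plancherel's formula,
$$V_{n,1}=\frac{\sigma^2}{2\pi N}\int|M(\omega)|^2\Phi_{K_d}(h_d\omega/q_n)^2e^{-s^2\omega^2/q_n^2}d\omega.\tag{7}$$

**Theorem 3.** *Assume (A)–(C), $0\le\lambda<1$ and $w/\ell\to\infty$. Then*
$$V_n\asymp V_{n,1}+\ell s^4/w^3,\qquad V_{n,1}=O(\ell s^2/w).$$
*If $r=\sqrt{V_n}+w^2$ and $\sqrt{V_n}/r\to c_*$, then*
$$(T_n-t_n-Bs^2)/r\xrightarrow{\mathcal D}\mathcal N(0,c_*^2).$$

Together these theorems give the main result. We say that $X_n$ has *exact order* $r_n$ if $X_n/r_n$ is tight and no subsequence tends to zero in probability.

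**Theorem 4.** *Assume (A)–(C), $h_d=o(h)$ and $\theta''(x)\ne0$. Then $T_n-t_n$ has exact order*
$$r_n=\min\{s,h^{3/2}s^{-1/2}\}+\min\{s^2/\ell,(s\ell)^{1/2}\}+s^2.$$
*Moreover, $(T_n-t_n)/s$ is asymptotically standard normal if and only if $s=o(h)$.*

If $h_d$ may be large, Theorem 3 shows how much undersmoothing the rearrangement can repair. For $\lambda=0$ let $h_*=N^{-1/(2\beta+5)}$, so that $h_*^2$ is the usual rate for twice differentiable functions.

**Corollary 1.** *Assume (A)–(C), $\lambda=0$, $\theta''(x)\ne0$, $h=o(h_*)$, $b_n(x)=O(h_*^2)$ and $\int|\omega|^{2\beta}\Phi_{K_d}(\omega)^2d\omega<\infty$. There is a sequence $h_d\to0$ with $T_n-\theta(x)=O_P(h_*^2)$ if and only if*
$$h_*^{(4\beta+3)/(4\beta+1)}=O(h).$$
*In that case $h_d=h_*$ is such a sequence.*

## 4 Convex estimators

Theorem 3 of Birke and Bissantz (2007) excludes the bandwidth $h\asymp h_*$. As their Remark 2 explains, it therefore misses the rate $h_*^2$ for twice differentiable functions. Lemma 2 closes this gap.

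**Theorem 5.** *Assume (A), (B) and $h_d=O(h)$. Let $\theta$ be convex on $[0,1]$, with $\theta''>0$ at $x,x_0\in(0,1)$. Then*
$$\hat\theta_c(x,x_0)-\hat\theta(x)=\begin{cases}O_P(h^2)&\text{if }s=O(h^2),\\O_P(h_d^2)&\text{if }s=o(h^2).\end{cases}$$
*In particular, if $\lambda=0$, $h\asymp h_*$ and $b_n(x)=O(h^2)$, then $\hat\theta_c(x,x_0)-\theta(x)=O_P(h_*^2)$.*

## 5 Two point-spread functions

In both examples we work under the assumptions of Theorem 4.

*Laplace.* The simulations of Birke and Bissantz use $\Psi(z)=\frac32e^{-3|z|}$, for which $\lambda=0$ and $\beta=2$. The standard normal limit holds exactly when $Nh^7\to\infty$. For $N^{-1/5}\ll h\ll N^{-1/7}$, rearrangement lowers the error from order $(Nh^5)^{-1/2}$ to $(Nh^3)^{-1/4}+(Nh^5)^{-1}$. If one takes $h_d=h_*$ instead, and $b_n(x)=O(h^2)$, the rate $N^{-2/9}$ is retained for $N^{-11/81}\lesssim h\ll N^{-1/9}$.

*Gaussian.* Here $\lambda=2$ and $\ell=1/h$, so $c_2=0$ in Theorem 2. As $s$ grows from $h$ to $h^{3/5}$, the error falls from order $h$ to order $h^{6/5}$. Strictly inside this range the limit is the zeta term. For $s\gg h^{3/5}$, the variable $(T_n-t_n)/(Bs^2)$ is asymptotically standard exponential. All these bandwidths satisfy $2ch^{-2}=\log N+O(\log\log N)$. The gain thus occurs in a narrow window, and our results give no protection against undersmoothing by a constant factor.

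## 6 Appendix

Write $\xi=\hat\theta-m$, $t_0=m(x)$ and $F_n=F_{\hat\theta}$. The symbols $P_U$ and $E_U$ refer to $U$ alone, and $C$ denotes constants that may change.

**Proof of Lemma 1.** The function $v(\gamma)$ is even, and increasing on $[0,\pi]$. The set in question contains $[v_1,v(0)]$ and misses $(v(\pi),v_2]$. For $0<\gamma<\pi$, the point $v(\gamma)$ lies outside the set exactly when $\cos\varphi>\cos\gamma$, where $\varphi=\varphi(v(\gamma))$. This means that $(\varphi-\gamma,\varphi+\gamma)$ contains a multiple of $2\pi$. For almost all $\gamma$ the indicator of this event is $\gamma/\pi+\psi(\varphi-\gamma)-\psi(\varphi+\gamma)$. The left side of the identity is therefore
$$v(\pi)-\int_0^\pi\{\gamma/\pi+\psi(\varphi-\gamma)-\psi(\varphi+\gamma)\}v'(\gamma)d\gamma.$$
Integrate the first term by parts and substitute $-\gamma$ for $\gamma$ in the second. □

**Proof of Lemma 2.** The function $(g')^*$ is the quantile function of $g'(V)+h_dU$, with $V$ uniform on $[0,1]$. Hence
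$$\int_0^x(g')^*=\max_t\Big\{tx-\int_0^1E(t-g'(v)-h_dU)_+dv\Big\}.$$
Subtract this from $\int_0^xg'$ and use $EU=0$ to get $\int_0^x\{g'-(g')^*\}=\delta_g(x)$. □

**The noise process.** Let $\Delta=1/|\Phi_\Psi(1/h)|$ and consider
$$\Delta^{-1}h^{-\lambda\alpha}M(1/h-y/\ell),\qquad 0\le y\le h^{-\lambda},$$
extended by zero. By (A), it converges almost everywhere to a function whose squared modulus is proportional to $f$. It is bounded by $Ce^{-y/C}$. For $\lambda>0$ this follows from $|\Phi_{\mathcal K}(1-u)|\le Cu^\alpha$ and $(1-u)^\lambda\le1-\min(\lambda,1)u$. Let $\mu_n$ be this function normalised in $L^2$, and put $f_n=|\mu_n|^2$. Then $f_n\to f$ with an exponential majorant, and
$$L(u)=\frac{\|L\|_2}{\sqrt{\pi\ell}}\operatorname{Re}\Big[e^{-iu/h}\int e^{iyu/\ell}\mu_n(y)dy\Big],\qquad\rho_n(u)=\int\cos\Big(\frac uh-\frac{yu}\ell\Big)f_n(y)dy.\tag{8}$$
Also $s\asymp\Delta h^{\lambda\alpha}(N\ell)^{-1/2}$. For $\lambda=0$ this reads $s^2\asymp1/(Nh^{2\beta+1})$. For $\lambda>0$, the condition $s\to0$ forces $1/h$ and $\Delta N^{-1/2}$ to be at most powers of $\log N$. In both cases $Nh\to\infty$.

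Since $M$ vanishes outside $[-1/h,1/h]\subset(-\pi N,\pi N)$, Parseval's formula gives
$$\frac{\sigma^2}{N^2}\sum_{k\in\mathbb Z}L(u-z_k)L(v-z_k)=s^2\rho_n(u-v),\qquad\frac{\sigma^2}{N^2}\sum_{k\in\mathbb Z}L^{(j)}(v-z_k)^2\le s^2h^{-2j}.\tag{9}$$
In particular $E\xi^{(j)}(v)^2\le s^2h^{-2j}$.

**Proof of Remark 1.** Let $j\le2$. By Parseval's formula,
$$\frac1N\sum_{k\in\mathbb Z}(\Psi*\theta)(z_k)L^{(j)}(v-z_k)=\frac1{2\pi}\int(-i\omega)^je^{-i\omega v}M(\omega)\sum_{l\in\mathbb Z}(\Phi_\Psi\Phi_\theta)(\omega+2\pi lN)d\omega.$$
The term $l=0$ tends uniformly to $\theta^{(j)}$. By (A), $|\Phi_\Psi(\omega')|\le C|\Phi_\Psi(\omega)|$ for $|\omega'|\ge|\omega|$. So the other terms contribute at most $C\int_{|\omega|>\pi N}\omega^2|\Phi_\theta|\to0$. The terms with $|k|>n$ are negligible by (9) and the Cauchy–Schwarz inequality. □

**Lemma 3.** *Under (A) and (B), $Z_n(u)=\xi(x+hu)/s$ converges in distribution to $Z$ in $C^1[-D,D]$, for every $D$.*

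*Proof.* Tightness follows from $EZ_n^{(j)}(u)^2\le1$ for $j\le2$. By (8), the weights of the $\varepsilon_k$ in $Z_n(u)$ are $O((N\ell)^{-1/2})=o(1)$, so Lindeberg's condition holds. For $v\in[0,1]$,
$$\frac1N\sum_{|k|>n}L(v-z_k)^2\le\int_{|u|\ge1/a_n-1}L^2+\frac2N\|L\|_2\|L'\|_2=o(\|L\|_2^2).$$
Here we used (8), the $L^2$ convergence of $\mu_n$, $a_n\ell\to0$ and $Nh\to\infty$. By (9), the covariance of $Z_n$ at lag $u$ is thus $\rho_n(hu)+o(1)\to\rho(u)$. □

For Theorems 2 and 3 we replace $\xi$ by
$$\xi^\circ(v)=N^{-1}\sum_{k\in\mathbb Z}\eta_kL(v-z_k),$$
with independent $\eta_k\sim\mathcal N(0,\sigma^2)$. By (9), this is a stationary Gaussian process with covariance $s^2\rho_n$. Put $e_n=s^2(\ell/w^3)^{1/2}$.

**Lemma 4.** *Under (A)–(C) there is a coupling with the following properties. If $\lambda>0$, then $\sup_{[0,1]}|\xi-\xi^\circ|=o_P(h^2)$. If $\lambda=0$ and $w/h\to\infty$, then $\sup_{[0,1]}|\xi-\xi^\circ|=o_P(e_n+w^2)$.*

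*Proof.* By (C) and integration by parts, $|L^{(j)}(u)|\le C\Delta h^{-j}/(h+|u|)$ for $j=0,1$. Fix a large $l$. By Komlós, Major and Tusnády (1976), a finite $l$-th moment allows a coupling in which the partial sums of $\varepsilon_k-\eta_k$ over $|k|\le n$ are uniformly $o_P(n^{1/l})$. By Abel summation, these terms contribute $O_P(n^{1/l}\Delta\log n/(Nh))$.

The sum $\xi_1$ over $|k|>n$ is Gaussian, and $\xi_1$ and $h\xi_1'$ have variance $O(\Delta^2a_n/N)$ on $[0,1]$. Use $\sup|\xi_1|^l\le Ch^{-1}\int_0^1(|\xi_1|^l+|h\xi_1'|^l)$ and $1/h\le n$. Altogether,
$$\sup_{[0,1]}|\xi-\xi^\circ|=O_P\Big(n^{2/l}\Delta N^{-1/2}\big\{(\sqrt Nh)^{-1}+\sqrt{a_n}\big\}\Big).$$
For $\lambda>0$ and large $l$ this is $O_P(n^{-\delta_0/4})=o_P(h^2)$.

For $\lambda=0$ we have $\Delta N^{-1/2}\asymp s\sqrt h$. The first term is then $n^{2/l}s(Nh)^{-1/2}$. It is $o(w^2)$ for large $l$, because
$$(Nh)^{-1/2}/w\le C\min\{h^\beta,N^{-1/2}h^{-3/2}\}\le CN^{-\beta/(2\beta+3)}.$$
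The second term is $o(s\sqrt h)$, and $s^2h\le e_nw^2\le(e_n+w^2)^2$. □

**Inversion and localisation.** In the setting of Section 3 there is $c_0>0$ such that, for large $n$,
$$(m(v)-t_0)/(v-x)\ge c_0,\qquad v\in[0,1].\tag{10}$$
Near $t_0$, the function $\mathrm{Leb}\{m\le t\}$ is therefore the local inverse of $m$. At $t_0$ it has value $x$, derivative $1/q_n$ and second derivative $-2B/q+o(1)$. A Taylor expansion gives (5).

By (4), to prove $(T_n-\tau_n)/r\to W$ in distribution it suffices to show that
$$q\{F_n(\tau_n+ry)-x\}/r\xrightarrow{\mathcal D}y-W\quad\text{for each }y.\tag{11}$$

Suppose that a process $X$ satisfies $E|X(v)|^2+\delta^2E|X'(v)|^2\le C\delta^2$ for all $v$. Then $E\sup|X|^2\le C\delta^2$ on each interval of length $\delta$. Summing Chebyshev's inequality over consecutive intervals gives, for $D\ge1$,
$$P\big\{|X(v)|>c_0|v-x|/2\text{ for some }v\in[0,1]\text{ with }|v-x|\ge D\delta\big\}\le C/D.\tag{12}$$
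Suppose that $|\xi|\le|X|$ and $|t-t_0|+h_d<c_0D\delta/2$. Outside the event in (12), $\hat\theta(v)+h_dU-t$ has the sign of $v-x$ whenever $|v-x|\ge D\delta$. Hence
$$F_n(t)-x=\int_{|v-x|\le D\delta}\big[P_U\{\hat\theta(v)+h_dU\le t\}-1\{v\le x\}\big]dv.\tag{13}$$
Whenever we use (13), we let $n\to\infty$ first and then $D\to\infty$.

**Proof of Theorem 1.** Take $X=\xi$, $\delta=h$ and $t=t_n+sy$.

Let $a>0$. Uniformly for $|u|\le D$,
$$\hat\theta(x+hu)+h_dU-t=qh\{u+aZ_n(u)+bU-ay+o_P(1)\}.$$
By Fubini's theorem, the set of $(u,U)$ with $u+aZ(u)+bU=ay$ is almost surely null. Lemma 3, (13) and the continuous mapping theorem give
$$\frac{F_n(t)-x}h\xrightarrow{\mathcal D}\int\big[P_U\{u+aZ(u)+bU\le ay\}-1\{u\le0\}\big]du.$$
Shift $u$ by $ay$. By stationarity, the right side has the law of $a(y-W_{a,b})$. This proves (11).

Let $a=0$. Then $\hat\theta'=q+o_P(1)$ on the window $|v-x|\le Dh$. So $\hat\theta(v)+h_dU=t$ has a unique root $v_U$ there, and $F_n(t)=E_Uv_U$. Let $v_U^0$ solve $m(v)+h_dU=t_n$. Then $E_Uv_U^0=x$ and $v_U^0=x-bhU+o(h)$. The relation $m(v_U)-m(v_U^0)=sy-\xi(v_U)$ first gives $v_U-v_U^0=o_P(h)$. It then gives
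$$q(v_U-v_U^0)/s=y-Z_n(-bU)+o_P(1),$$
uniformly in $U$. Averaging over $U$ proves (11).

It remains to prove (6); clearly $EW_{a,0}=0$. Integrate over $u$ the covariance of the two indicators at $u$ and $u+z$. Using $2\max(a_1,a_2)=a_1+a_2+|a_1-a_2|$, we obtain
$$a^2\operatorname{Var}W_{a,0}=\frac12\int\Big\{E|z+\sqrt2\,a\,\Xi|-E|z+aZ(z)-aZ(0)|\Big\}dz.$$
Subtract $|z|$ from both terms and use $\int(E|z+\sqrt2a\Xi|-|z|)dz=2a^2$. This gives the formula in (6), whose integral is positive. Finally, Gaussian integration by parts gives, for all $a,b\ge0$,
$$E\,W_{a,b}Z(u)=E\rho(u+a\Xi+bU).\tag{14}$$
For $b=u=0$ this is positive, since $\rho$ is a characteristic function. So the variance is positive. □

**Proof of Theorem 2.** By Lemma 4, (4) and (8), we may assume that
$$\xi(v)=s\operatorname{Re}\big[e^{i(v-x)/h}S_n((v-x)/\ell)\big],$$
where $S_n$ is defined like $S$ with $f_n$ in place of $f$. All moments of $f_n$ converge, so $S_n\to S$ in distribution in $C^2$ on compact sets. We apply (12) to $X(v)=sS_n((v-x)/\ell)$ with $\delta=s=O(\ell)$. Note that $t_n=t_0+O(h^2)$.

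*Part (ii).* By Skorokhod's representation we may assume that $S_n\to S$ almost surely. By (13), $\{F_n(t_n+sy)-x\}/\ell$ equals
$$\int_{-D'}^{D'}\Big[P_U\big\{u+a\operatorname{Re}(e^{iu\ell/h}S(u))+o(1)\le ay\big\}-1\{u\le0\}\Big]du,$$
with $D'=Ds/\ell$ and a uniform $o(1)$. Since $\ell/h\to\infty$, the image of Lebesgue measure under $u\mapsto(u,e^{iu\ell/h})$ converges locally to the product of Lebesgue measure and the uniform law on the circle. The boundary of the limiting set is null, because $S(u)\ne0$ almost everywhere. We may thus replace $u\ell/h$ by $\vartheta$ and average. Shifting $u$ by $ay$, as in Theorem 1, gives (11).

The variable $\tilde W_a$ is an average over $\vartheta$ of the functionals $W_{a,0}$ formed from the processes $\operatorname{Re}(e^{i\vartheta}S)$. The calculation behind (6) applies to each of them, so $\operatorname{Var}\tilde W_a<1$ by Jensen's inequality.

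For positivity let $k(u)$ be the covariance of $R^2$ and $P\{aR\cos\vartheta>u\mid R\}$. It is positive for $u>0$. Since $E(|S(1)|^2\mid S(u))=|\Phi_f(1-u)|^2|S(u)|^2+\text{const}$,
$$\operatorname{Cov}(\tilde W_a,|S(1)|^2)=\frac1a\int_0^\infty k(u)\{|\Phi_f(1+u)|^2-|\Phi_f(1-u)|^2\}du.$$
This is negative, because $|\Phi_f(u)|^2=(1+u^2/(2c\lambda)^2)^{-2\alpha-1}$ is strictly decreasing in $|u|$.

*Part (i), step 1: amplitude and phase.* Write $S_n(0)=Re^{i\vartheta}$ and $\dot R=|S_n|'(0)$. The derivative $S_n'(0)$ is a purely imaginary multiple of $S_n(0)$ plus an independent circular Gaussian variable. It follows that $R,\vartheta,\dot R$ are independent, with $\dot R\sim\mathcal N(0,\nu_n^2)$. Here $\nu_n^2$ is the variance of the density $f_n$, and $\nu_n\to\nu$.

On $I=[x-Ds,x+Ds]$ we have $\xi=A\cos\varphi$ with $A=|X|$. Since $s/\ell\to0$, uniformly on $I$,
$$A=s(R+o_P(1)),\qquad A'=(s/\ell)(\dot R+o_P(1)),\qquad A''=O_P(s/\ell^2),$$
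$$\varphi(v)=(v-x)/h+\vartheta+o_P(1),\qquad\varphi'=1/h+O_P(1/\ell),\qquad\varphi''=O_P(\ell^{-2}).$$
All estimates below are uniform in $|t-t_0|\le C(r+h)$, which is $o(s)$. Outside the event in (12), and with probability tending to one, the equation $m(V)+zA(V)=t$ has a unique root $V(z)\in I$ for each $|z|\le1$. Implicit differentiation gives $V'=-s(R+o_P(1))/q$ and $V''=o_P(s)$. Also $V(z)-x=-sRz/q+o_P(s)$. Inserting this into the Taylor expansions of $m$ and $A$ yields
$$q_n(V(z)-x)=t-t_0-sRz-Bs^2R^2z^2+\frac{s^2R\dot R}{q\ell}z^2+o_P(s^2+s^2/\ell).\tag{15}$$

Put $v(\gamma)=V(\cos\gamma)$, $\chi=\gamma+\varphi(v(\gamma))$ and $\Lambda=sR/(q_nh)$, so that $\Lambda\to\infty$ in probability. Uniformly in $\gamma$,
$$\chi'=1+\Lambda(1+o_P(1))\sin\gamma,\qquad\chi''=\Lambda(\cos\gamma+o_P(1)).\tag{16}$$
In particular $\chi$ has two critical points per period, and Lemma 1 applies.

In its second integral write $v'=(\chi'-1)/\varphi'(v)$. The function $\psi$ has a bounded periodic primitive, so integration by parts shows that the term containing $\chi'$ is $O_P(h^2s/\ell^2)$. In the other term, $1/\varphi'=h+O_P(h^2/\ell)$. Both errors are $o_P(r)$, and we obtain
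$$\mathrm{Leb}\{\hat\theta\le t\}=\frac1{2\pi}\int_{-\pi}^\pi V(\cos\gamma)d\gamma+\frac h\pi\sum_{k\ge1}\frac1k\operatorname{Im}\int_{-\pi}^\pi e^{ik\chi}d\gamma+o_P(r).\tag{17}$$

*Step 2: stationary phase.* On the arcs where $|\cos\gamma|\ge2^{-1/2}$ we have $|\chi''|\ge\Lambda/2$. Van der Corput's inequality bounds the integral of $e^{ik\chi}$ over these arcs by $C(k\Lambda)^{-1/2}$. On the other arcs $|\chi'|\ge\Lambda/2$ and $|\chi''|\le2\Lambda$, and integration by parts gives $C/(k\Lambda)$. The $k$-th summand in (17) is thus at most $Ck^{-3/2}\Lambda^{-1/2}$.

Now fix $k$. By (16), $\chi(u/\sqrt\Lambda)-\chi(0)\to u^2/2$ and $\chi(\pi+u/\sqrt\Lambda)-\chi(\pi)\to-u^2/2$, locally uniformly in probability. Where the distance $d$ from $\gamma$ to $\pi\mathbb Z$ exceeds $D_1/\sqrt\Lambda$, we have $|\chi'|\ge\Lambda d/C$. Integration by parts bounds the contribution of that region by $C/(D_1\sqrt\Lambda)$. Letting $D_1\to\infty$ and using Fresnel's integral,
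$$\int_{-\pi}^\pi e^{ik\chi}d\gamma=\Big(\frac{2\pi}{k\Lambda}\Big)^{1/2}\big\{e^{ik\chi(0)+i\pi/4}+e^{ik\chi(\pi)-i\pi/4}+o_P(1)\big\}.$$
By dominated convergence, the second term of (17) equals
$$h\Big(\frac2{\pi\Lambda}\Big)^{1/2}\{H_0(\chi(\pi))-H_0(-\chi(0))+o_P(1)\}.\tag{18}$$

*Step 3: the phases.* Take $t=t_n+ry-h_dU$ and average over $U$, which gives $F_n(t_n+ry)$. If $c_1=0$, then (18) is $o_P(r)$. If $c_1>0$, then $r=o(h)$, and (15) gives
$$\chi(0)=\vartheta-\Lambda-bU+o_P(1),\qquad\chi(\pi)=\pi+\vartheta+\Lambda-bU+o_P(1).$$
The function $H_0$ is uniformly continuous, and $E_UH_0(z\pm bU)=H_b(z)$. In both cases (15), (17) and (18) yield
$$\frac{q_n\{F_n(t_n+ry)-x\}}r=y-c_3\frac{BR^2}2+c_2\frac{R\dot R}{2q}+c_1\Big(\frac{2q^3}{\pi R}\Big)^{1/2}\{H_b(\Lambda+\vartheta+\pi)-H_b(\Lambda-\vartheta)\}+o_P(1).$$

For integers $(j,l)\ne(0,0)$ and bounded $g$, consider $E\,e^{ij(\Lambda+\vartheta)+il(\Lambda-\vartheta)}g(R)$. It vanishes if $j\ne l$. It tends to zero if $j=l$, by the Riemann–Lebesgue lemma. Modulo $2\pi$, the two phases are therefore asymptotically uniform, and independent of each other and of $(R,\dot R)$. The $c_1$ and $c_2$ terms may change sign without altering the limit law, so (11) follows. □

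**Proof of Theorem 3.** By Lemma 4, (4) and the bound $V_n\ge e_n^2/C$ proved below, we may assume that $\xi=\xi^\circ$. Passing to subsequences, we may also assume that $s/w\to a_0\in[0,1]$. Let $G$ be the distribution function of $h_dU$.

*Step 1: a covariance bound.* By (8), $\Phi_{\rho_n}(\omega)=\pi\ell f_n(\ell/h-\ell|\omega|)\le C\ell$. The transform of $\rho_n^j$ is the convolution of $\Phi_{\rho_n}$ with a probability measure, so it obeys the same bound. Hence, with $C$ independent of $j\ge1$,
$$\iint g(u)g(v)\rho_n(u-v)^jdu\,dv\le C\ell\|g\|_2^2.\tag{19}$$
Expanding in Hermite polynomials, we deduce that
$$\operatorname{Var}\int d(v,\xi(v))dv\le C\ell\int\operatorname{Var}d(v,\xi(v))dv.\tag{20}$$

*Step 2: a linear trend.* Let
$$Q=\int_{\mathbb R}\{G(-q_nv-\xi(v))-EG(-q_nv-\xi(v))\}dv.$$
Its $j$-th chaos component is $\int g_j(v)\mathrm{He}_j(\xi(v)/s)dv$, where
$$g_j(v)=(-s)^jp^{(j-1)}(-q_nv)/j!.$$
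This component has variance $V_{n,j}/q_n^2$. By (19), $V_{n,1}\le C\ell s^2\|p\|_2^2\le C\ell s^2/w$. We claim that
$$V_{n,2}\asymp e_n^2,\qquad\lim_{J\to\infty}\limsup_n\sum_{j>J}V_{n,j}/e_n^2=0,\qquad V_n-V_{n,1}=O(e_n^2),\tag{21}$$
and that $\|g_j\|_\infty\le Cs^2/w^2$ for $j\ge2$.

For the first claim, note that $w^2p'(w\,\cdot)$ converges in $L^2$ to a nonzero function. So $\int p'(q_nv)p'(q_n(v+u))dv$ is maximal at $u=0$, where it has order $w^{-3}$. It is asymptotically equal to this maximum on $|u|\le D\ell$, because $\ell=o(w)$. Further, $\int\rho_n^2=\pi\ell\|f_n\|_2^2\asymp\ell$. Since $|\rho_n(\ell u)|\le|\Phi_{f_n}(u)|$, the share of this integral outside $|u|\le D\ell$ is uniformly small for large $D$. This proves $V_{n,2}\asymp e_n^2$.

If $a_0>0$, then $e_n^2\asymp\ell w$ and $|g_j|\le1$. The functions $(u,z)\mapsto G(-q_nwu-sz)-1\{u\le0\}$ converge in $L^2(du\otimes\mathcal N(0,1))$. Their Hermite tails are therefore uniformly small, and (19) gives the remaining claims.

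If $a_0=0$, then $h_d\sim w$, and we use
$$\sum_{j\ge k}j!\,g_j(v)^2\le s^{2k}E\,G^{(k)}(-q_nv-s\Xi)^2.$$
The case $k=2$ gives the bound on $\|g_j\|_\infty$. The case $k=3$ and (19) give $\sum_{j\ge3}V_{n,j}\le C\ell s^6/w^5=o(e_n^2)$. The claims, and with them the stated order of $V_n$, are proved.

We now apply Theorem 6.3.1 of Nourdin and Peccati (2012). It states that a sequence of chaos expansions is asymptotically centred normal, with variance the sum of the limiting component variances, under three conditions: each component variance converges, the tail variances are uniformly small, and all nontrivial contractions of each kernel tend to zero. For $q_nQ/\sqrt{V_n}$ the first holds along subsequences, and the second holds by (21).

For the third, regard $\epsilon_v=\xi(v)/s$ as a unit vector of the Gaussian Hilbert space $\mathcal H$. The $j$-th kernel is $k_j=\int g_j(v)\epsilon_v^{\otimes j}dv$. By (19), the map $\mathcal T_ig=\int g(v)\epsilon_v^{\otimes i}dv$ has squared norm at most $C\ell$. As an operator from $\mathcal H^{\otimes(j-i)}$ to $\mathcal H^{\otimes i}$, the kernel $k_j$ equals $\mathcal T_i\,g_j\,\mathcal T_{j-i}^*$, with $g_j$ acting by multiplication. Therefore, for $1\le i<j$,
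$$\|k_j\otimes_ik_j\|\le C\ell\|g_j\|_\infty\|k_j\|\le Ce_n(\ell/w)^{1/2}\sqrt{V_n}=o(V_n).$$
Hence $q_nQ/\sqrt{V_n}\to\mathcal N(0,1)$ in distribution.

*Step 3: removing the curvature.* Let $t=t_n+Bs^2+ry$. Since $V_n=O(\ell w)$, we have $t-t_0=o(w)$. Now $EF_n(t)=E\,\mathrm{Leb}\{m\le t-s\Xi-h_dU\}$. The expansion that gave (5), together with the Gaussian tail bound, yields
$$q_n\{EF_n(t)-x\}=ry+o(w^2).\tag{22}$$

Put $\bar m(v)=t_0+q_n(v-x)$. By stationarity, the centred integral of $G(t-\bar m-\xi)$ over $\mathbb R$ has the law of $Q$. By (20), its part outside $[0,1]$ has variance $o(w^4)$. It remains to bound the variance of $\int_0^1d\,dv$, where
$$d=G(t-m-\xi)-G(t-\bar m-\xi).$$
At $v=x+wu$ we have $|m-\bar m|\le Cw^2u^2$. By (10), $d$ and its derivative in $\xi$ vanish unless $|\xi|/w\ge c_0|u|-2$.

If $a_0>0$, then $Ed^2\le E|d|\le Cwu^2$, because $p\le C/w$ and the sign of $d$ does not depend on $\xi$. Dominated convergence in $u$ gives $\int Ed^2dv=o(w)$. By (20), the variance is $o(\ell w)=o(e_n^2)$.

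If $a_0=0$, then $|G''|\le Cw^{-2}$, and the Gaussian Poincaré inequality gives
$$\operatorname{Var}d\le Cs^2u^4P\{|\Xi|\ge c_0|u|-2\}.$$
By (20), the variance is $O(\ell s^2w)=o(w^4)$.

In both cases $F_n(t)-EF_n(t)$ differs by $o_P(r)$ from a variable with the law of $Q$. Together with (22) this proves (11). □

**Proof of Theorem 4.** Every subsequence has a further subsequence along which $s/h$, $s/\ell$ and the ratios in Theorems 2 and 3 converge in $[0,\infty]$. There are four cases.

1. If $s=O(h)$, then $r_n\asymp s$. The limit in Theorem 1 has positive variance.
2. If $h\ll s\ll\ell$, then $r_n=r$ in Theorem 2(i). Given $R$, the three limit terms are independent, so the limit is nondegenerate if $c_1+c_2>0$. Otherwise it equals $BR^2/2\ne0$.
3. If $h\ll s\asymp\ell$, then $r_n\asymp s$, and Theorem 2(ii) applies.
4. If $s\gg\ell$, then $w\sim s$ and $V_n\asymp s\ell$, so $r_n\asymp r$ in Theorem 3. The limit of $(T_n-t_n)/r$ is $\mathcal N(B(1-c_*),c_*^2)$, which is not the point mass at zero.

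This proves the exact order. In cases 2 and 4 we have $r_n=o(s)$. In case 3, and in case 1 with $a>0$, the limit of $(T_n-t_n)/s$ has variance below one. So the standard normal limit occurs only when $s/h\to0$. □

**Proof of Corollary 1.** Since $s^2\asymp h_*^{2\beta+5}h^{-2\beta-1}$, the stated condition is equivalent to $hs^4=O(h_*^7)$. It implies $s=O(h_*^{(6\beta+1)/(4\beta+1)})=o(h_*)$. Take $h_d=h_*$. Then (7) gives $V_{n,1}=O(N^{-1}h_*^{-2\beta-1})=O(h_*^4)$, and $hs^4/w^3=O(h_*^4)$. Theorem 3 and (5) give the rate.

Conversely, suppose that $T_n-\theta(x)=O_P(h_*^2)$, and argue along subsequences. If $w=O(h)$, Theorem 1 applies. Its limit is nondegenerate, since (14) is not identically zero in $u$ when $\lambda=0$. But $s/h_*^2\to\infty$, a contradiction.

Hence $w/h\to\infty$. By Theorem 3 and (5), $(T_n-m(x))/r$ has a normal subsequential limit. Its variance is $c_*^2$, and its mean is nonzero if $c_*=0$. Thus $r=O(h_*^2)$. This gives $w=O(h_*)$ and $hs^4/w^3=O(h_*^4)$, and therefore $hs^4=O(h_*^7)$. □

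**Proof of Theorem 5.** By Lemma 2 it suffices to bound $\delta_{\hat\theta}(x)\ge0$, since the same argument applies at $x_0$. Inequality (10) now holds with $m'$ and $m'(x)$ in place of $m$ and $t_0$. As $s=O(h^2)$, (9) allows us to apply (12) with $X=\xi'$ and $\delta=h$.

Choose $t=m'(x)$ in Lemma 2. With probability at least $1-C/D$, both integrands vanish for $|v-x|\ge Dh$. On the remaining window they are uniformly $O_P(h)$, by Lemma 3. Hence $\delta_{\hat\theta}(x)=O_P(h^2)$.

If $s=o(h^2)$, choose $t=\hat\theta'(x)=m'(x)+o_P(h)$. The same localisation holds. By (9) with $j=2,3$, we have $\xi''=O_P(s/h^2)=o_P(1)$ uniformly on the window. So $\hat\theta''\ge\theta''(x)/2$ there, with probability tending to one. The integrands are then at most $(h_d-\theta''(x)|v-x|/2)_+$, and $\delta_{\hat\theta}(x)=O_P(h_d^2)$.

The last assertion follows because $s\asymp h^2$ when $\lambda=0$ and $h\asymp h_*$. □
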